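# The Communication Cost of Embarrassingly Parallel MCMC in Well-Specified Unimodal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In embarrassingly parallel MCMC (EP-MCMC), each of $m$ machines sends one message about its share of the data, and the full posterior must be recovered from these messages. We determine how long the messages have to be. We consider well-specified models on $[0,1]^p$, $p\ge3$, whose subset posteriors have convex level sets and are bounded with high probability. Error is measured in total variation, averaged over the data. For fixed dimension, accuracy and density bound, the optimal length in the hardest such model is $m^{(p-1)/2}$ bits per machine, up to logarithmic factors. The upper bound comes from a new combining rule, which multiplies random multi-scale histograms built from convex hulls of independent posterior draws. It assumes no smoothness, normality or overlap. The lower bound applies to every one-round protocol once $m$ exceeds a constant times $p^2$. It holds in a log-concave model, even if only a point estimate at the scale of the posterior is wanted. We also give a rare-event logistic regression, with Gaussian prior, Gaussian covariates and polylogarithmic $p$ and $m$, in which machines holding $n$ observations each must send $n^{1-o(1)}$ bits on average to produce one draw that is accurate in total variation.

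## 1 Introduction

When a data set is spread over many machines, ordinary MCMC requires them to communicate at every iteration. EP-MCMC avoids this by letting each machine sample its own subset posterior and report only once. The approach is worthwhile only if the reports can be much shorter than the data. A basic question is therefore how long they must be, as a function of the number of machines $m$ and the dimension $p$, when the posterior need not be close to Gaussian.

Earlier work falls into three groups. The first averages draws or measures [2, 3]. These rules are simple, but their justification rests on normality or large-sample limits.

The second group targets the product of the subset densities, using kernels [4, 5], regression [6], Gaussian processes [7] or partition trees [1]. Fusion methods [8] are exact, but evaluate the subset densities again while combining. Our starting point is the *PART* algorithm of Wang, Guo, Heller and Dunson [1], which multiplies histograms on a common rectangular partition. For $C^1$ densities, they show that one-stage aggregation inflates the subset error by at most $2m(2D)^{m-1}/Z$, and pairwise aggregation by at most $(4C_0D)^{\log_2m+1}$. Here $D$ bounds the densities, while $Z$ and $C_0$ measure their overlap. They ask for multi-scale estimators that keep the advantages of trees and approximate better.

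The third group proves communication lower bounds, mainly for point estimation [9] and optimization. One-round minimization of quadratics can require order $p^2$ bits [10]. The closest result we know is [11], where the one-round error for minimizing an unknown expected loss from $B$-bit messages contains a term $(mB)^{-1/p}$. There the distribution of the losses is unknown and nonparametric. In our problem the model is known and correct, and only its parameter is unknown. To our knowledge, no matching bounds have been published for the class of models studied here.

In this article we prove three results.

1. For well-specified models with bounded unimodal subset posteriors on a cube of dimension $p\ge3$, about $m^{(p-1)/2}$ bits per machine suffice on average. The density bound enters only through its logarithm, and no overlap constant appears.
2. No one-round protocol has a smaller exponent. For $m\ge p^2/c$, some log-concave model requires $(cm/p^2)^{(p-1)/2}$ bits. In particular, no message length polynomial in both $m$ and $p$ serves all log-concave models.
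3. A similar obstruction occurs in logistic regression with rare events and steep slopes.

Section 2 describes the algorithm, Section 3 gives the upper and lower bounds, and Section 4 treats logistic regression. All proofs are in the supplementary materials.

## 2 Method

Let $\theta^*$ be drawn from a prior density $\pi$. Given $\theta^*$, the subsets $X^{(1)},\dots,X^{(m)}$ are independent and follow a dominated model. Write $f_i$ for the posterior density given $X^{(i)}$ under the full prior, and $f$ for the posterior given all the data $X$. Then, on $\{\pi>0\}$,
$$f(\theta)\propto\pi(\theta)^{1-m}\prod_{i=1}^mf_i(\theta).\tag{1}$$

In a *one-round protocol*, machine $i$ sends a word of a prefix-free binary code, computed from $X^{(i)}$ and a random seed $R$. A coordinator computes a point $\hat\theta$ from the messages and $R$. The seed is independent of $(\theta^*,X)$ and may be shared. Everyone knows the model, and computation is unrestricted. If $B_i$ is the expected length of message $i$, the *cost* and *error* are
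$$B=\frac1m\sum_iB_i,\qquad \mathrm{err}=\mathbb E\,\mathrm{TV}\big(\mathcal L(\hat\theta\mid X),f\big).$$

Call a density *unimodal* if all its upper level sets are convex. Log-concave densities are unimodal, and a unimodal density may be discontinuous. As in [1], we work on $[0,1]^p$ and analyze independent draws.

### 2.1 Space Partitioning

Fix $p\ge3$, $m\ge2$, an accuracy $\varepsilon\in(0,1)$ and a density bound $D\ge1$. Put
$$\eta=\frac{\varepsilon}{6m},\qquad T=\log\frac D\eta,\qquad \kappa=\frac{\eta}{12pD},\qquad e_n=64p\,(T/n)^{2/(p+1)}.$$
Let $N=2^L$ be the least power of two with $e_N\le\eta$.

Consider a machine with unimodal posterior $g$ and $\bar g=\sup g\le D$. Let $V=\log(\bar g/g)$, which does not involve the normalizing constant. The machine draws $\theta_1,\dots,\theta_N$ from $g$ and rounds every coordinate to the nearest multiple of $\kappa$. Let $H_t^n$ be the convex hull of the rounded draws $\theta_j$ with $j\le n$ and $V(\theta_j)\le t$, where $V$ is evaluated before rounding. To offset the rounding, shrink the hull to
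$$Q_t^n=\{\theta:\theta+[-\kappa,\kappa]^p\subseteq H_t^n\}.$$
These polytopes increase in both $n$ and $t$, and $Q_t^1$ is empty.

Sending an accurate hull at every level $t$ would be too expensive. The machine instead sends coarse hulls at many random levels and fine hulls at a few.

**Algorithm 1: Random hull summary**

1. If $\bar g>D$, send a failure flag and stop.
2. Send the vertices of $H_T^N$.
3. Independently for $\ell=1,\dots,L$, draw a Poisson process $\mathcal T_\ell$ on $[0,T]$ with rate $r_\ell=64\,TLm\,e_{2^{\ell-1}}/\varepsilon^2$.
4. For each $t\in\mathcal T_\ell$, send the vertices of $H_t^{2^{\ell-1}}$ and $H_t^{2^\ell}$.

The message determines the piecewise constant function
$$F(\theta)=\mathbf 1\{\theta\in Q_T^N\}\prod_{\ell=1}^L\prod_{t\in\mathcal T_\ell}\Big(1+\frac1{r_\ell}\mathbf 1\big\{\theta\in Q_t^{2^\ell}\setminus Q_t^{2^{\ell-1}}\big\}\Big).\tag{2}$$
This combines the Poisson estimator of an exponential [12] with multilevel Monte Carlo [13]. Randomly chosen resolutions are also used in [11].

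### 2.2 Density Aggregation

**Algorithm 2: Aggregation**

1. Form $F_1,\dots,F_m$ by (2).
2. Return $\hat f\propto\pi^{1-m}\prod_iF_i$ on $\{\pi>0\}$, and draw $\hat\theta$ from $\hat f$.

If a machine has failed or the product cannot be normalized, return $\pi$. The machines do not need a common partition, and the description of $\hat f$ is just the list of their messages.

## 3 Theory

Throughout, $C$ denotes an absolute constant unless a dependence is indicated.

### 3.1 Space partitioning

After rescaling, the mean of the summary lies slightly below the subset posterior, and its relative variance is small.

**Theorem 1.** *Let $p\ge3$, and let $g\le D$ be a unimodal density on $[0,1]^p$. Put $\tilde F=\bar ge^{-T}F$. There are nonnegative functions $g^-\le g$ and $\sigma$, determined by the draws, such that*
$$\mathbb E[\tilde F\mid\text{draws}]=g^-,\qquad \mathbb E[\tilde F^2\mid\text{draws}]=(g^-)^2e^{\sigma},$$
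$$\mathbb E\int(g-g^-)\le\frac{\varepsilon}{2m},\qquad \mathbb E\int g\sigma\le\frac{\varepsilon^2}{16m}.$$
*Algorithm 1 uses $N\le2T(384pm/\varepsilon)^{(p+1)/2}$ draws, and its expected message length is at most*
$$\varepsilon^{-1}\,(Cpm/\varepsilon)^{(p-1)/2}\,\log^6(6mD/\varepsilon).\tag{3}$$

### 3.2 Posterior aggregation

The full posterior occupies a small part of each subset posterior, and a machine does not know which part. Under the model, however, $\theta^*$ is a draw from $f$ given $X$ and also a draw from $f_i$ given $X^{(i)}$. The averages controlled by Theorem 1 are therefore the relevant ones.

**Theorem 2 (Upper bound).** *Consider a well-specified model on $[0,1]^p$, $p\ge3$, with unimodal subset posteriors. Algorithms 1 and 2 have cost at most (3), and*
$$\mathrm{err}\le\mathbb E\,\mathrm{TV}(\hat f,f)\le\varepsilon+P\big(\max_i\sup f_i>D\big).$$

### 3.3 Arbitrary one-round protocols

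Theorem 2 recovers the whole density. The next result shows that much shorter messages may fail even to locate it.

**Theorem 3 (Lower bound).** *For each $\delta\in(0,1)$ there is $c=c(\delta)>0$ with the following property. Let $p\ge3$ and $m\ge p^2/c$. There is a well-specified model with uniform prior on $[0,1]^p$, conditionally iid subsets and log-concave likelihood, in which every one-round protocol of cost*
$$B\le(cm/p^2)^{(p-1)/2}$$
*satisfies*
$$P\big(|\hat\theta-\theta^*|>\delta^{-1}\operatorname{diam}(\operatorname{supp}f)\big)\ge1-\delta.$$
*In particular, $\mathrm{err}\ge1-\delta$. With probability at least $1-\delta$, all subset posteriors in this model are bounded by a constant depending only on $p$ and $\delta$.*

In this model each subset posterior is uniform on a nearly round body with many random facets. The full posterior is small because of the few facets that pass close to $\theta^*$. A machine cannot tell which facets those are, so a short message says almost nothing about them. Random polytopes of this type go back to Nazarov [14], and $(p-1)/2$ is the classical exponent for approximating convex bodies [15].

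**Corollary 1.** *Fix $p\ge3$ and $\varepsilon\in(0,1)$. Consider all well-specified models on $[0,1]^p$ with unimodal subset posteriors and $P(\max_i\sup f_i>D)\le\varepsilon/2$. Let $B^*$ be the supremum over these models of the least cost of achieving $\mathrm{err}\le\varepsilon$. If $m$ and $D$ exceed constants depending on $(p,\varepsilon)$, then*
$$c_{p,\varepsilon}\,m^{(p-1)/2}\le B^*\le C_{p,\varepsilon}\,m^{(p-1)/2}\log^6(mD).$$
*The same bounds hold for the subclass with log-concave prior and likelihood.*

This follows from Theorem 2 at accuracy $\varepsilon/2$ and Theorem 3 with $\delta<\min(\varepsilon/2,1-\varepsilon)$.

## 4 Bayesian Logistic Regression

The experiments in [1] include rare Bernoulli events and logistic regression. Putting the two together gives a standard model that resists compression.

Let each machine hold $n$ observations, and define $t$ by $P(N(0,1)>t)=1/(2n)$. With $\beta=mt^2$, let
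$$\theta^*\sim N(0,I_p/p),\qquad x\sim N(0,I_p),\qquad P(y=1\mid x,\theta)=\frac1{1+e^{-\beta(x\cdot\theta-t)}}.\tag{4}$$
The pairs $(x,y)$ are iid given $\theta^*$, and $\beta$ and $t$ are known. In the regime below, a subset contains about half a success on average.

**Theorem 4.** *In model (4), let $n\to\infty$ with $p/\log^3n\to\infty$ and $m/p\to\infty$. Every sequence of one-round protocols with $m(B+1)/n\to0$ has $\liminf\mathrm{err}\ge1/2$.*

For example, take $p=\lceil\log^4n\rceil$ and $m=\lceil\log^5n\rceil$. For large $n$, error below $0.49$ then requires more than $n/\log^6n$ bits per machine, while a whole subset consists of $n(p+1)$ numbers. This theorem concerns total variation only. It does not exclude good point estimates.

## 5 Conclusion

For well-specified models with bounded unimodal subset posteriors in fixed dimension $p\ge3$, one round of communication costs $m^{(p-1)/2}$ bits per machine in the hardest case, up to logarithms. Random convex hulls attain this exponent, and no other summary improves it.

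Our assumptions do not contain those of [1], whose bounds allow multimodal densities and hold for fixed data. We also give no running time bound for resampling from $\hat f$. Open directions include (1) the cases $p\le2$ and $m\ll p^2$, (2) the factor $p^{O(p)}$ between our bounds, and (3) the gain from a second round.

---

# Supplementary Materials

We write $|A|$ for the volume of a set and $\omega_p$ for the volume of the unit ball. Other notation is local to each appendix.

## Appendix A: Proof of Theorem 1

Put $\alpha=2/(p+1)\le1/2$. The following estimate is classical. We prove it to obtain an explicit constant.

**Lemma 1.** *The convex hull of $n\ge0$ independent uniform points in a convex body misses an expected fraction at most $64p(n+1)^{-\alpha}$ of its volume.*

*Proof.* Among convex bodies of given volume, ellipsoids minimize the expected volume of the hull [16]. So consider the unit ball. Fix a point $x$ in it, put $y=1-|x|^2$, and take the first axis along $x$. If each of the $2^p$ open orthants with apex $x$ contains a sample, then $x$ is in the hull.

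The cap $\{z:z_1>|x|\}$ contains a cone with base radius $\sqrt y$ and height at least $y/2$. Since $\omega_p\le2\omega_{p-1}$, the cap has probability at least $y^{(p+1)/2}/(4p)$. Each orthant contains a $2^{1-p}$ fraction of the cap or of its reflection in the plane $z_1=|x|$, and this reflection lies in the ball. Using $(1-u)^n\le1/((n+1)u)$, we get
$$P(x\notin\text{hull})\le\frac{2p\,4^p}{(n+1)y^{(p+1)/2}}\le(y_0/y)^{(p+1)/2},\qquad y_0=64(n+1)^{-\alpha}.$$
For uniform $x$, the density of $y$ is at most $p/2$. Also $\int_0^\infty\min\{1,(y_0/y)^{(p+1)/2}\}\,dy\le2y_0$. ∎

*Proof of Theorem 1.* **Missed mass.** Let $C_t=\{V\le t\}$. Let $P_t^n\subseteq C_t$ be the hull of those of the first $n$ unrounded draws that lie in $C_t$. Define
$$S_t^n=\{\theta:\theta+[-3\kappa,3\kappa]^p\subseteq P_t^n\}.$$
Each of $P_t^n$ and $H_t^n$ lies in the other plus $[-\kappa,\kappa]^p$. Cancellation for Minkowski sums of compact convex sets gives
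$$S_t^n+[-2\kappa,2\kappa]^p\subseteq H_t^n,\qquad S_t^n\subseteq Q_t^n\subseteq P_t^n.\tag{5}$$
Shrinking along one coordinate at a time shows that $|P_t^n\setminus S_t^n|\le6\kappa p$.

Let $w(t)=\bar ge^{-t}|C_t|$. Then $\int_0^\infty w=1$ and $\int_T^\infty w\le De^{-T}=\eta$. Retain a draw $\theta_j\in C_t$ with probability $\bar ge^{-t}/g(\theta_j)$. Among $n$ draws, this leaves $J\sim\mathrm{Bin}(n,w(t))$ independent uniform points of $C_t$. Since $\mathbb E(J+1)^{-1}\le((n+1)w(t))^{-1}$, Lemma 1 with the inequalities of Jensen and Hölder gives
$$\mathbb E\int_0^T\bar ge^{-t}|C_t\setminus P_t^n|\,dt\le\frac{64p}{(n+1)^\alpha}\int_0^Tw^{1-\alpha}\le e_{n+1}.$$
For $1\le n\le N$ we have $6\kappa pD=\eta/2\le e_n$. Hence, for $n'\in\{n-1,n\}$,
$$\mathbb E\int_0^T\bar ge^{-t}|C_t\setminus S_t^{n'}|\,dt\le2e_n.\tag{6}$$

For fixed $\theta$, the levels $t\le T$ with $\theta\in C_t\setminus S_t^{n'}$ form an interval starting at $V(\theta)$, of some length $u(\theta)\le T$. The left side of (6) equals $\mathbb E\int g(1-e^{-u})$. Since $u\le(1+u)(1-e^{-u})$ and $T\ge1$,
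$$\mathbb E\int_0^T\!\!\int_{C_t\setminus S_t^{n'}}g\;d\theta\,dt=\mathbb E\int gu\le4Te_n.\tag{7}$$

**Moments.** Put $\Delta_\ell(\theta)=\int_0^T\mathbf 1\{\theta\in Q_t^{2^\ell}\setminus Q_t^{2^{\ell-1}}\}\,dt$. Given the draws, the $\ell$th factor in (2) is $1+1/r_\ell$ raised to a Poisson power with mean $r_\ell\Delta_\ell$. Its first two moments are $e^{\Delta_\ell}$ and $e^{2\Delta_\ell+\Delta_\ell/r_\ell}$. The moment identities therefore hold with
$$\sigma=\sum_\ell\Delta_\ell/r_\ell,\qquad g^-(\theta)=\bar ge^{-\tau(\theta)}\mathbf 1\{\theta\in Q_T^N\},$$
where $\tau(\theta)=\inf\{t\ge0:\theta\in Q_t^N\}$. By (5), $\tau\ge V$, so $g^-\le g$. Also
$$g^-(\theta)\ge\int_0^T\bar ge^{-t}\mathbf 1\{\theta\in S_t^N\}\,dt.$$
Thus (6) gives $\mathbb E\int(g-g^-)\le\eta+2e_N\le\varepsilon/(2m)$. By (5) and (7),
$$\mathbb E\int g\sigma\le\sum_\ell4Te_{2^{\ell-1}}/r_\ell=\varepsilon^2/(16m).$$

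**Length.** We use Efron's leave-one-out argument [17]. If $\theta_j$ lies in the set $S_t$ built from the other $n-1$ draws, then by (5) its rounding is interior to $H_t^n$. So
$$\mathbb E\,\#\mathrm{vert}(H_t^n)\le n\,\mathbb E\int_{C_t\setminus S_t^{n-1}}g.$$
By (7), the integral of this bound over $t\in[0,T]$ is at most $4Tne_n$. For the hull in line 2 of Algorithm 1, we use $\int_{S_T^{N-1}}g\ge\int_0^T\bar ge^{-t}|S_t^{N-1}|\,dt$. With (6), this gives at most $3N\eta$ expected vertices.

The sequence $ne_n^2$ is nondecreasing because $p\ge3$, and $ne_n\ge1$. The expected total number of vertices and hulls is therefore at most
$$3N\eta+1+CT\sum_\ell r_\ell2^\ell e_{2^\ell}\le CT^2L^2\frac m{\varepsilon^2}N\eta^2\le CT^2L^2\frac{N\eta}\varepsilon.$$
By its definition, $N\le2T(64p/\eta)^{(p+1)/2}$, and so $L\le Cp^2T$. A vertex takes at most $Cp^2T$ bits, including delimiters. The expected length is at most $Cp^7T^6\varepsilon^{-1}(64p/\eta)^{(p-1)/2}$, which gives (3). ∎

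## Appendix B: Proof of Theorem 2

Work on the event $G$ that no machine fails. Where $f>0$, put $W=\prod_i\tilde F_i/f_i$. Each $F_i$ vanishes where $f_i$ does, so (1) gives $\hat f\propto fW$. Normalizing at most doubles the $L_1$ distance to $f$. Hence
$$\mathrm{TV}(\hat f,f)\le\int f|W-1|.$$
This also holds when normalization is impossible, because the right side is then at least one.

Given $X$, the summaries are independent of $\theta^*\sim f$. It thus suffices to show that $\mathbb E[\mathbf 1_G|W(\theta^*)-1|]\le\varepsilon$.

Condition on $\theta^*$, the data and all draws. The machines' Poisson processes are independent. By Theorem 1, $W(\theta^*)$ has mean $\mu$ and variance $\mu^2(e^s-1)$, where
$$\mu=\prod_i\frac{f_i^-(\theta^*)}{f_i(\theta^*)}\le1,\qquad s=\sum_i\sigma_i(\theta^*).$$
The conditional mean of $|W(\theta^*)-1|$ is therefore at most
$$1-\mu+\min\{2,\sqrt{e^s-1}\}\le\sum_i\Big(1-\frac{f_i^-(\theta^*)}{f_i(\theta^*)}\Big)+2\sqrt s.$$
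Given $X^{(i)}$ and the draws of machine $i$, the law of $\theta^*$ is $f_i$. In each term belonging to machine $i$, bound $\mathbf 1_G$ by $\mathbf 1\{\sup f_i\le D\}$. Theorem 1 and Jensen's inequality then give the total $\varepsilon/2+2\sqrt{\varepsilon^2/16}=\varepsilon$. The first inequality of the theorem is convexity of total variation. ∎

## Appendix C: Proof of Theorem 3

Both lower bounds use the fact that a short message says little about a small, randomly placed window. The idea is related to the hide-and-seek argument of [18]. Information and entropy are measured in nats.

**Lemma 2.** *Let $U=(U_1,\dots,U_n)$ have independent entries, and let $M$ be a discrete function of $U$. Let $w$ be independent of $U$, and let the set $W=W(w)$ satisfy $P(u\in W)\le\gamma$ for every $u$. Write $U^W$ for $U$ with the entries outside $W$ erased. Then*
$$I(M;U^W\mid w)\le2\gamma H(M).$$

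*Proof.* We use the following standard inequality [19]. If any two output laws of a channel $Y\mid X$ are within $\lambda$ in total variation, then $I(A;Y)\le\lambda I(A;X)$ for every Markov chain $A\to X\to Y$.

The channel $U_j\mapsto(w,U_j^W)$ has this property with $\lambda=2\gamma$. By the chain rule and independence,
$$I(M;U^W\mid w)\le\sum_jI(M,U_{<j};\,w,U_j^W)\le2\gamma\sum_jI(M,U_{<j};U_j)=2\gamma I(M;U).\qquad∎$$

We write $d_H^2(g,g')=\int(\sqrt g-\sqrt{g'})^2$. This quantity is subadditive over products, and $\mathrm{TV}^2\le d_H^2\le D_{KL}$.

*Proof of Theorem 3.* Put $k=(p-1)/2\ge1$, $\delta'=\delta/6$ and $h=Ap^2/m$. We first choose $A$ large and then $c$ small, both depending only on $\delta$. Since $h\le Ac$, we may assume $h\le1/12$.

**The model.** After rescaling, the prior is uniform on $\Omega=[0,6p/\delta']^p$. Let $\Omega_r$ be the set of its points at distance at least $r$ from the boundary. Then $P(\theta^*\notin\Omega_3)\le\delta'$.

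Let $\nu$ be the uniform law on the unit sphere. For directions $U=(U_1,\dots,U_n)$, define
$$K(U)=\{w:|w|\le\sqrt2,\ w\cdot U_j\le1\text{ for all }j\}.$$
Put $a(w)=\nu\{u:u\cdot w>1\}$ and
$$s(w)=P_{\nu^n}(w\in K(U))=(1-a(w))^n\mathbf 1\{|w|\le\sqrt2\},\qquad\mathcal V=\int s.$$
A subset is a pair $(Z,U)$ with density $\mathbf 1\{\theta-Z\in K(U)\}/\mathcal V$ with respect to $dZ\,\nu^n(dU)$. This is a probability density, and it is log-concave in $\theta$. Since $K(U)$ contains the unit ball, all subset posteriors are bounded by $1/\omega_p$ when $\theta^*\in\Omega_3$. This proves the last assertion of the theorem.

On the annulus $1\le|w|\le\sqrt2$, use the coordinates $y=1-|w|^{-2}\in[0,1/2]$ and $x=y/h$. The measure of a spherical cap is
$$a=c_p\int_0^yz^{k-1}(1-z)^{-1/2}\,dz.$$
This expression equals $1/2$ at $y=1$, so $c_p\le k/2$. Choose $n=\lceil k/(c_ph^k)\rceil\ge h^{-k}$. Then
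$$x^k\le na\le3x^k,\qquad n\frac{da}{dy}\le\frac{3kx^{k-1}}h,\qquad s\le e^{-x^k}.\tag{8}$$

**Step 1: the full posterior is small.** Given the directions of subset $i$, the vector $w_i=\theta^*-Z_i$ is uniform on the corresponding body $K_i$. Write $w_i=\rho_iz_i$ with $z_i\in\partial K_i$. Then $\rho_i^p$ is uniform on $(0,1)$ and independent of the outer unit normal $u_i$ at $z_i$. By rotation invariance, $u_i\sim\nu$. If $\theta^*+v\in\operatorname{supp}f$, then
$$v\cdot u_i\le(1-\rho_i)\,z_i\cdot u_i\le\sqrt2(1-\rho_i)\quad\text{for all }i.$$

By the Paley–Zygmund inequality, every cap $\{u:u\cdot v\ge|v|/(2\sqrt p)\}$ has measure at least $3/32$. Caps have VC dimension at most $p+1$. By the ε-net theorem [20], some number $J=O_\delta(p)$ of independent directions meets every cap of measure at least $3/32$, with probability at least $1-\delta'$.

Apply this to the $J$ subsets with the largest $\rho_i$. By Markov's inequality for a uniform order statistic, with probability at least $1-\delta'$ they all satisfy $1-\rho_i^p\le J/(\delta'm)$. For small $c$ this bound is at most $1/2$, and then $1-\rho_i\le2J/(\delta'mp)$. Therefore
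$$P\big(\operatorname{diam}(\operatorname{supp}f)\le C_\delta\sqrt p/m\big)\ge1-2\delta',\tag{9}$$
where $C_\delta$ does not depend on $A$.

**Step 2: the centers carry little information.** On the ball $|w|^2\le(1-h)^{-1}$ we have $s\ge e^{-2na}\ge e^{-6}$. Hence $\mathcal V\ge e^{-6}\omega_p(1-h)^{-p/2}$. The ball with coordinate $y$ has volume $\omega_p(1-y)^{-p/2}$, and
$$\Big(\frac{1-h}{1-y}\Big)^{p/2}\le e^{ph(x-1)_+}\le e^{x^k/4}.$$
The last step uses $p\le3k$ and $k(x-1)\le x^k$. Thus, for nonnegative radial integrands on the annulus, $dw/\mathcal V$ is bounded by $e^6ph\,e^{x^k/4}dx$.

By (8), $|\nabla\sqrt s|^2\le36k^2h^{-2}x^{2k-2}e^{-x^k}$ on the annulus. Also $\int_0^\infty x^{2k-2}e^{-3x^k/4}dx\le C/k$ and $\int_0^\infty x^{k/2}e^{-x^k/4}dx\le C$. It follows that
$$\frac1{\mathcal V}\int_{|w|<\sqrt2}|\nabla\sqrt s|^2\le\frac{Cp^2}h,\qquad\frac1{\mathcal V}\int\sqrt{as}\le\frac{Cph}{\sqrt n}.\tag{10}$$

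The function $\sqrt{s/\mathcal V}$ is the sum of a radial Lipschitz function and a multiple of $\mathbf 1\{|w|\le\sqrt2\}$. The second term has squared $L_2$ norm at most $\xi=2^{p/2}\exp\{-(2h)^{-k}\}$. For the first, radial symmetry shows that each direction carries a $1/p$ share of the gradient integral. So the laws of $(Z_1,\dots,Z_m)$ under $\theta$ and $\theta+v$ satisfy
$$\mathrm{TV}^2\le\frac{Cmp|v|^2}h+8m\xi=\frac{Cm^2|v|^2}{Ap}+8m\xi.\tag{11}$$
Since $m=Ap^2/h$ and $(2h)^{-k}\ge6^{k-1}/(2h)$, we have $m\xi\to0$ as $c\to0$ for fixed $A$, uniformly in $p$ and $m$.

**Step 3: the messages add almost nothing.** Reveal all centers to the coordinator, and fix the seed $R$. Consider machine $i$ with center $Z$ and an auxiliary input $U\sim\nu^n$. Let $\lambda(M\mid Z)$ be the law of its message, let $b_i(Z)$ be the expected length, and put
$$q(w)=P(w\in K(U)\mid Z,M).$$
In the model, $(Z,M)$ has density $\lambda(M\mid Z)\,q(\theta-Z)/\mathcal V$. Compare this with the *reference density* $\lambda(M\mid Z)\,s(\theta-Z)/\mathcal V$. Their squared Hellinger distance is
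$$d_i^2(\theta)=\frac1{\mathcal V}\int\mathbb E_M\big(\sqrt{q(\theta-Z)}-\sqrt{s(\theta-Z)}\big)^2\,dZ.$$

Fix $Z$, and let $w$ be uniform on a sphere about the origin. The event $w\in K(U)$ depends only on the window $\{u:u\cdot w>1\}$, which contains any given direction with probability $a$. Prefix-free coding gives $H(M)\le b_i(Z)$. So Lemma 2 and $d_H^2\le D_{KL}$ give
$$\mathbb E_{w,M}(\sqrt q-\sqrt s)^2\le2a\,b_i(Z).$$
The same expectation is at most $2s$, because $\mathbb E_Mq=s$. It is therefore at most $2\sqrt{as\,b_i(Z)}$.

If $\theta\in\Omega_3$, only centers $Z\in\Omega_1$ contribute. For such centers, the marginal density of $(Z,U)$ in the model is at least $\omega_p/(\mathcal V|\Omega|)\ge2^{-p/2}/|\Omega|$. Hence
$$\frac1{|\Omega|}\,\mathbb E_R\int_{\Omega_1}b_i(Z)\,dZ\le2^{p/2}B_i.$$
Now integrate $d_i^2$ over $\theta$, substitute $w=\theta-Z$, and use (10) and Jensen's inequality:
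$$\sum_i\mathbb E\big[d_i^2(\theta^*)\mathbf 1\{\theta^*\in\Omega_3\}\big]\le Cmph\sqrt{2^{p/2}B/n}\le CAp^3\sqrt{2^{p/2}(Ac)^k}.$$
For small $c$ this is at most $\delta'^2$, uniformly in $p$. The machines are independent given $(\theta^*,R)$. So passing to the reference law changes the probability of any event contained in $\{\theta^*\in\Omega_3\}$ by at most $\delta'$.

**Step 4: conclusion.** Under the reference law, $\hat\theta$ is a randomized function of the centers alone. Extend it arbitrarily to centers that cannot occur in the model. Put
$$r=C_\delta\sqrt p/(\delta m),\qquad G(\theta)=P^{\rm ref}_\theta(|\hat\theta-\theta|\le r).$$
Take $J'=\lceil1/\delta'\rceil$ shifts $v_j$ along one axis, starting at zero and spaced $3r$ apart. Choose $A$ large and then $c$ small, so that $|v_j|\le3$ and (11) gives $\mathrm{TV}\le\delta'$ for every $v_j$.

The balls of radius $r$ about the points $\theta+v_j$ are disjoint, so
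$$\frac1{J'}\sum_jG(\theta+v_j)\le\frac1{J'}+\delta'\le2\delta'.$$
Integrate over $\theta\in\Omega$. Since $\Omega_3\subseteq\Omega+v_j$, we obtain $|\Omega|^{-1}\int_{\Omega_3}G\le2\delta'$. Adding the error from Step 3 and the boundary probability gives $P(|\hat\theta-\theta^*|\le r)\le4\delta'$.

With (9), this proves the probability bound in the theorem. On that event $\hat\theta\notin\operatorname{supp}f$, because $\theta^*\in\operatorname{supp}f$ almost surely. Hence $\mathrm{err}\ge1-\delta$. ∎

## Appendix D: Proof of Theorem 4

Here "with high probability" means with probability tending to one. We have $t^2\sim2\log n$, $t^6=o(p)$, $p=o(m)$ and $m=o(n)$. Also $|\theta^*|=1+o_P(t^{-2})$, so an observation has $x\cdot\theta^*>t$ with conditional probability $(1+o_P(1))/(2n)$.

Whenever $\big||\theta|-1\big|\le2t^{-2}$, the density of $x\cdot\theta$ at $z$ is at most
$$C(t/n)\,e^{2t|z-t|}.\tag{12}$$
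For such $\theta$, the expected number of labels that differ from $\mathbf 1\{x\cdot\theta>t\}$ is at most $Cmt/\beta=C/t$. So with high probability all labels equal $\mathbf 1\{x\cdot\theta^*>t\}$.

Let $G(\theta)$ be the event that

1. $x\cdot\theta\le t$ for every observation with $y=0$;
2. $1/m\le|\theta-\theta^*|\le1/t$;
3. $|\theta|\ge|\theta^*|$.

Let $\theta'$ be an exact posterior draw, independent of $\theta^*$ given $X$. Since $\hat\theta$ is also independent of $\theta^*$ given $X$,
$$\mathrm{err}\ge P(G(\theta'))-P(G(\hat\theta)).$$

**Step 1: $P(G(\theta'))\ge1/2-o(1)$.** The points $\theta'$ and $\theta^*$ are exchangeable given $X$. So condition 1 holds with high probability, and condition 3 holds with probability at least $1/2$.

For the upper bound in condition 2, let $S=\sum yx$ and $J=\sum y$, both summed over all observations. With high probability $J\ge m/3$ and $S\cdot\theta^*\ge Jt$. Given $\theta^*$ and $J$, the component of $S$ orthogonal to $\theta^*$ is $N(0,JI_{p-1})$. The angle between $S$ and $\theta^*$ is therefore $O_P(\sqrt{p/m}/t)=o_P(1/t)$. The same holds for $\theta'$, and both norms are $1+o_P(t^{-2})$. Thus $|\theta'-\theta^*|=o_P(1/t)$.

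For the lower bound, take a smooth function $0\le\chi\le1$ with $|\nabla\chi|\le Ct^2$ that equals one when $\big||\theta|-1\big|\le t^{-2}$ and zero when $\big||\theta|-1\big|\ge2t^{-2}$. Integrate the divergence of $\chi(\theta)(\theta-\theta')/|\theta-\theta'|$ against the posterior. Integration by parts gives
$$(p-1)\,\mathbb E\frac{\chi(\theta^*)}{|\theta^*-\theta'|}\le\mathbb E\big[\chi(\theta^*)\,|\nabla\log f(\theta^*)|\big]+Ct^2.$$
The scores of the observations are independent and centered given $\theta^*$. On the support of $\chi$, (12) yields
$$\mathbb E\big[|\nabla\log f(\theta^*)|^2\,\big|\,\theta^*\big]\le p^2|\theta^*|^2+mn\beta^2\,\mathbb E_x\big[e^{-\beta|x\cdot\theta^*-t|}|x|^2\big]\le Cm^2t^3p.$$
By Markov's inequality, $P(|\theta^*-\theta'|<1/m)\le o(1)+Ct^{3/2}/\sqrt p=o(1)$.

**Step 2: subsets without successes reveal little.** Let $\mathcal X=\{x:|x|^2\le p+10\sqrt{p\log n}\}$. By the chi-square tail bound, all $mn$ covariates lie in $\mathcal X$ with high probability. For fixed $x\in\mathcal X$, the variable $x\cdot\theta^*$ is centered Gaussian with variance at most $1+o(t^{-2})$. So for large $n$, the window
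$$W=\{x\in\mathcal X:x\cdot\theta^*>t-1/t\}$$
contains any fixed point with probability at most $2/n$. Also, for $x\in\mathcal X$,
$$P(y=1\mid x)\le P(x\cdot\theta^*>t-t^{-2})+e^{-m}\le\frac{1+o(1)}{2n}.$$
By a union bound, a subset with given covariates in $\mathcal X$ has all labels zero with probability at least $1/3$.

Let $M_i^0$ be the message that machine $i$ would send if all its labels were zero. If one of its covariates is outside $\mathcal X$, let $M_i^0$ be a special symbol instead. The preceding bound gives $H(M_i^0\mid R)\le3B_i+1$. Let $Y_i$ be the covariates of subset $i$ with those outside $W$ erased. The covariates are independent of $\theta^*$, so Lemma 2 gives
$$\sum_iI(M_i^0;Y_i\mid\theta^*,R)\le4m(3B+1)/n=o(1).\tag{13}$$

Let $\mathcal I$ be the set of machines with no covariate in $W\cap\{x\cdot\theta^*>t\}$. Let $\hat\theta^0$ be the output when these machines send $M_i^0$ and the others send their actual messages. With high probability, $|\mathcal I|\ge m/3$ and $\hat\theta^0=\hat\theta$.

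Let $\mathcal F$ be generated by $\theta^*$, $R$, $\mathcal I$, the messages $M_i^0$ for $i\in\mathcal I$, and all data of the other machines. Then $\hat\theta^0$ is $\mathcal F$-measurable. Given $\mathcal F$, the $Y_i$ with $i\in\mathcal I$ are independent, with laws $\mathcal L(Y_i\mid\theta^*,R,M_i^0,i\in\mathcal I)$. Their expected total divergence from the laws $\mathcal L(Y_i\mid\theta^*,i\in\mathcal I)$ is at most the sum in (13), because membership in $\mathcal I$ is a function of $(\theta^*,Y_i)$.

Define $\Delta=\{x\in W:x\cdot\theta^*\le t<x\cdot\hat\theta^0\}$, and let $\nu=N(0,I_p)$. By Pinsker's inequality,
$$P(\text{no covariate of a machine in }\mathcal I\text{ lies in }\Delta\mid\mathcal F)\le(1-\nu(\Delta))^{n|\mathcal I|}+o_P(1).\tag{14}$$

**Step 3: $P(G(\hat\theta))=o(1)$.** Suppose that $\big||\theta^*|-1\big|\le t^{-2}$ and that $\hat\theta^0$ satisfies conditions 2 and 3. Put $d=|\hat\theta^0-\theta^*|$ and $u=\theta^*/|\theta^*|$. Write $\hat\theta^0-\theta^*=bu+b'u'$, where $u'$ is a unit vector orthogonal to $u$ and $b'\ge0$. Condition 3 gives $b\ge-d^2/(2|\theta^*|)\ge-0.6\,d/t$.

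Consider the points $x=zu+z'u'+x_\perp$ with
$$t-d/4<z|\theta^*|\le t,\qquad2\le z'\le3,\qquad|x_\perp|^2\le p.$$
For large $n$ they lie in $W$ and have $1\le z\le1.1t$. If $b\ge0$, then $bz+b'z'\ge d$. If $b<0$, then $b'\ge d/2$, so $bz+b'z'\ge d-0.66d>d/4$. In both cases $x\in\Delta$.

These points have Gaussian measure at least $c'dt/n\ge c't/(mn)$ for an absolute constant $c'>0$. When $|\mathcal I|\ge m/3$, the right side of (14) is therefore at most $e^{-c't/3}+o_P(1)$. So, outside an event of probability $o(1)$, conditions 2 and 3 force some observation with $y=0$ into $\Delta$, which violates condition 1. Hence $P(G(\hat\theta))=o(1)$, and Step 1 completes the proof. ∎
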